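# Learning Stackelberg Strategies in General-Sum Simulation-Based Games with Infinite Strategy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a noisy simulator a leader needs to find an $\epsilon$-optimal commitment, together with its value, in a general-sum game with continuous strategies and an exactly best-responding follower. In the worst case, no finite number suffices. We show that polynomially many calls suffice when the utilities are drawn from a Gaussian process with a Matérn kernel of any smoothness $\nu$. The optimal number is $\epsilon^{-\alpha(\nu)+o(1)}$, where $\alpha(\nu)$ equals $2$ for $\nu\le1$, $2\nu$ for $1\le\nu\le2$, and $2\nu/(\nu-1)$ for $\nu\ge2$. We prove this formula for every $\nu$ when strategies are scalars, and for every $\nu\notin(2,3]$ in arbitrary dimension. The exponent does not depend on the dimension, and it is not monotone in $\nu$: smoother games can be polynomially harder to learn than rougher ones.

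**Keywords:** Simulation-based games, Stackelberg equilibria, Gaussian processes

## 1 Introduction

In many applications of game theory, such as security planning and market design, payoffs are available only through a costly and noisy simulator. Marchesi, Trovò, and Gatti [14] gave $\delta$-PAC algorithms for such *simulation-based games* (SBGs) with infinite strategy spaces. In their model, a leader commits to a strategy, a follower observes it and responds, and the utility is drawn from a *Gaussian process* (GP). They treat zero-sum games through a fixed discretization and leave general-sum games open.

The zero-sum assumption matters a great deal. In a zero-sum game, two responses that are almost equally good for the follower are almost equally bad for the leader, so uniformly accurate payoff estimates solve the problem. In a general-sum game, an undetectable change in the follower's utility may change his response and cost the leader a constant amount. For this reason, Stackelberg strategies cannot be learned in the worst case, even in $2\times2$ games [3].

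In finite games, a continuous prior makes near-ties unlikely. With infinite strategy spaces this is no longer true. As the commitment varies, the follower passes through exact ties, and an optimizing leader is often drawn to them. It is therefore unclear whether general-sum GP games can be learned at all, and at what cost.

### 1.1 Original Contributions

For Matérn kernels of smoothness $\nu$, we show that the optimal number of queries is $\epsilon^{-\alpha(\nu)+o(1)}$, where

$$
\alpha(\nu)=\begin{cases}2,&0<\nu\le1,\\ 2\nu,&1\le\nu\le2,\\ 2\nu/(\nu-1),&\nu\ge2.\end{cases}
$$

The usual choices $\nu=1/2,\ 3/2,\ 5/2$ give the exponents $2,\ 3,\ 10/3$. The squared exponential kernel has exponent $2$.

The result holds for every $\nu$ when the strategy spaces are intervals, which is the setting on which [14] focuses. It holds in every dimension for $\nu\notin(2,3]$. In the remaining case we prove the same lower bound and a polynomial upper bound, but they do not match. We assume neither concavity nor unique best responses, and our guarantees hold however the follower breaks ties.

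The formula has a simple reading. With $T$ queries, one can resolve features of height $T^{-1/2}$, which have width $r=T^{-1/(2\nu)}$. For $\nu\le2$, this locates a best response up to distance $r$, which is worth $r^{\min(\nu,1)}$ to the leader. For $\nu>2$, curvature locates it up to $r^{\nu-1}$. Our main work is to show that searching over all commitments costs almost nothing more.

Proofs are given in Appendices A, B, and C.

## 2 Related Works

Regression methods for infinite SBGs go back to Vorobeychik et al. [22]. Guarantees for maximin strategies are known in finite games [9], in GP games [14], and in robust Bayesian optimization [6]. They rely on the stability of the maximin value under uniform perturbations.

The closest work on general-sum games is by Bai et al. [3]. Besides the impossibility result above, they solve $A\times B$ games with $\tilde O(AB/\epsilon^2)$ samples, up to an additive gap that need not vanish with $\epsilon$. Chew et al. [8] study GP bilevel optimization on finite sets. Their regret credits the leader with her utility at an *approximate* best response, so it does not control what she obtains against a rational follower. Sessa et al. [21] observe responses directly and assume a regular response map. Bolte et al. [7] show that smooth bilevel problems are as hard as general semicontinuous minimization. We know of no earlier polynomial query bound for our problem.

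For a single player, sample-path properties have been used to sharpen GP optimization bounds [10, 12, 20].

We borrow several ideas. Our first algorithm is an optimistic tree search in the style of Munos [16]. Our counting arguments are continuous relatives of isolation lemmas [4, 15]. The exponent $2\nu/(\nu-1)$ is the one found by Polyak and Tsybakov [17] for locating a nondegenerate optimum. Our analysis of smooth kernels uses dimension counts like those of generic bilevel programming, which Jongen and Shikhman [13] developed for a scalar leader.

## 3 Preliminaries

Let $\mathcal X=[0,1]^{d_1}$, $\mathcal Y=[0,1]^{d_2}$, $\Pi=\mathcal X\times\mathcal Y$, and $D=d_1+d_2$. We write $|\cdot|$ for the maximum norm. A *game* is a pair $\omega=(u,v)$ of continuous functions on $\Pi$, the utilities of the leader and of the follower. Define

$$
\operatorname{gap}(x,y)=\max_{y'}v(x,y')-v(x,y),\qquad \Gamma=\{\pi\in\Pi:\operatorname{gap}(\pi)=0\},
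$$

$$
U^*=\max_{\pi\in\Gamma}u(\pi),\qquad W(x)=\min_{y:(x,y)\in\Gamma}u(x,y).
$$

Thus $U^*$ is the value of the best pure commitment under favorable tie-breaking, and $W(x)$ is what $x$ guarantees under adverse tie-breaking. A maximizer $\pi^*=(x^*,y^*)$ of $u$ on $\Gamma$ is an *optimal profile*.

### 3.1 Simulation-Based Games

A query at $\pi$ returns $u(\pi)$ and $v(\pi)$, each with independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$. An output $(\bar x,\bar U)$ is an *$\epsilon$-solution* if

$$
U^*-\epsilon\le\bar U\le W(\bar x).
$$

An algorithm is *$\delta$-PAC* if it returns an $\epsilon$-solution with probability at least $1-\delta$ over the game, the noise, and its own randomness. Let $T^*(\epsilon,\delta)$ be the smallest query budget of a $\delta$-PAC algorithm. We study $\epsilon\to0$ with all other parameters fixed.

### 3.2 Gaussian Processes

The pair $(u,v)$ is centered and jointly Gaussian. Both components have kernel $k$, and their cross-covariance is $\varrho k$ for some $\varrho\in(-1,1)$. Unless stated otherwise, $k$ is a Matérn kernel, whose spectral density is proportional to $(c+|w|_2^2)^{-\nu-D/2}$.

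An *$r$-cube* is a closed dyadic cube of side $r=2^{-n}$. Put $\ell(t)=\log(e/t)$, $L=\ell(r)$, and $m=\lceil\nu\rceil-1$. Constants $C,c>0$ may change from line to line. In statements about a fixed game, $O(\cdot)$ and "small $r$" may depend on that game.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For a cube $Q$ with center $\pi_Q=(x_Q,y_Q)$, define the bump

$$
\varphi_{Q,R}(\pi)=\prod_i\chi\big((\pi_i-\pi_{Q,i})/R\big).
$$

We use four standard facts [1, 2, 5].

**(G1)** Let $E_M$ be the set of games whose derivatives up to order $m$ are bounded by $M$, and whose derivatives of order $m$ vary by at most $Mt^{\nu-m}\ell(t)$ within any distance $t\le1$. Then $\mathbb P(E_M)\to1$ as $M\to\infty$. On $E_M$, Taylor polynomials of degree $m$ have error at most $CMt^\nu\ell(t)$ within distance $t$.

**(G2)** The Cameron–Martin space $\mathcal H$ consists of pairs of functions in the Sobolev space of order $\nu+D/2$, with an equivalent norm. Shifts by $\mathcal H$ preserve null sets. By scaling, for $R\le1$ the bump $\varphi_{Q,R}$ has norm at most $CR^{-\nu}$, and $\varphi_{Q,R}\cdot(y_i-y_{Q,i})$ has norm at most $CR^{1-\nu}$.

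**(G3)** Call $h$ *cheap at scale $r$* if $\|h\|_{\mathcal H}\le L^{-2}$. For small $r$, a cheap $h$ satisfies $E_M+h\subset E_{M+1}$, and every event $A$ satisfies

$$
\mathbb P(A)\le2\,\mathbb P(A+h)+e^{-L^4/8}.\tag{1}
$$

Indeed, $\mathbb P(A+h)=\mathbb E[\mathbf 1_Ae^{-Z-\theta^2/2}]$ with $\theta=\|h\|_{\mathcal H}$ and $Z\sim\mathcal N(0,\theta^2)$. The exponential exceeds $1/2$ when $Z\le1/2$.

**(G4)** Any finite collection of distinct evaluations of $u$, $v$, and their partial derivatives of order less than $\nu$ is a nondegenerate Gaussian vector. This holds because the spectral density is positive and $|\varrho|<1$.

### 3.3 Confidence Bounds on Cubes

Choose $M$ with $\mathbb P(E_M)\ge1-\delta/4$. For a large constant $C_0$, put

$$
\eta=C_0Mr^\nu L,\qquad \tau=\eta/r.
$$

Each $r$-cube $B\subset\mathcal X$ carries a *list* of $r$-cubes of $\mathcal Y$. The list of $\mathcal X$ is $\{\mathcal Y\}$. A cube is *evaluated* at most once, after its ancestors, as follows.

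1. For each listed $S$, consider the box of points of $\Pi$ within distance $r$ of $B\times S$. Place a regular grid with $m+1$ points per side in this box, and query each point $\lceil C_0\lambda\eta^{-2}\log(2/(\delta r))\rceil$ times. Interpolate the averages by polynomials $\hat u_S,\hat v_S$.
2. Call $(x,y)\in B\times S$ *plausible for $S$* if $\hat v_{S'}(x,y')-\hat v_S(x,y)\le2\eta$ for all listed $S'$ and all $y'\in S'$. If $\nu>1$, also require $\hat v_S(x,y')-\hat v_S(x,y)\le\tau|y'-y|$ for all $y'\in\mathcal Y$ within distance $r$ of $y$.
3. Let $U^+(B)$ be the maximum of $\hat u_S+\eta$ over plausible points.
4. For $x\in B$, take the minimum of $\hat u_S-\eta$ over plausible points with first component $x$. Choose $x_B$ to maximize this quantity up to $\eta$, and call its value $U^-(B)$.
5. Give each child of $B$ the list of all children of those $S$ that have a plausible point.

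The *good event* is that $\omega\in E_M$, all interpolation errors are at most $\eta$, and, if $\nu>1$, these errors are $\tau$-Lipschitz. By (G1) and a union bound over all cubes, it has probability at least $1-\delta/2$.

Let $\Gamma_r(x)$ be the set of $y$ such that $\operatorname{gap}(x,y)\le4\eta$ and, if $\nu>1$,

$$
v(x,y')-v(x,y)\le4\tau|y'-y|\qquad\text{for all }y'\in\mathcal Y.\tag{2}
$$

On the good event, induction on the depth shows that every point of $\Gamma$ over $B$ is plausible. It follows that every plausible $(x,y)$ has $y\in\Gamma_r(x)$. Hence

$$
\min_{y\in\Gamma_r(x)}u(x,y)-3\eta\ \le\ U^-(B)\ \le\ W(x_B)\qquad\text{for all }x\in B.\tag{3}
$$

Moreover, Step 5 keeps only children of cubes that meet $Y_B=\bigcup_{x\in B}\Gamma_r(x)$.

## 4 Fixed-Confidence Setting

Our first algorithm refines the region with the highest upper bound and looks nearby for a commitment with a matching lower bound. Put $R(r)=2^{\lceil\sqrt L\rceil}r$.

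**Algorithm 1: GP-Commit$(\epsilon,\delta)$**

1. Evaluate $\mathcal X$ and make it the only leaf.
2. Select a leaf $B$ maximizing $U^+(B)$, and let $r$ be its side.
3. Evaluate all $r$-cubes $B'$ within distance $3R(r)$ of $B$.
4. If one of them has $U^-(B')\ge U^+(B)-\epsilon$, return $(x_{B'},U^-(B'))$.
5. Otherwise, replace $B$ by its children, evaluate them, and go to Step 2.

**Theorem 1.** *On the good event, any output of GP-Commit is an $\epsilon$-solution. Suppose that $\nu\le2$ or $d_1=d_2=1$. Then, for almost every game in $E_M$, on the good event the algorithm stops after*

$$
O\!\left(\epsilon^{-\alpha(\nu)}\exp\big(C\sqrt{\log(1/\epsilon)}\big)\right)
$$

*queries. In particular, it is $\delta$-PAC.*

The proof counts *contenders*: profiles $(x,y)$ with $y\in\Gamma_r(x)$ and $u(x,y)\ge U^*-2\eta$. Near any contender, a cheap change of the game creates the true optimum. The optimum can lie in only one place, so (1) implies that contenders are few.

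For $\nu>1$, raising both utilities near the contender is not enough, because the response may shift in a direction that hurts the leader. We also tilt the follower's utility to control that shift. A second counting argument then shows that every contender is close to a commitment with a predictable response.

## 5 Fixed-Budget Setting

For $\nu>3$, it suffices to follow the best lower bound.

**Algorithm 2: GP-Zoom$(T,\delta)$**

1. Let $r$ be the largest dyadic number below $1/\log T$. Evaluate all $r$-cubes of $\mathcal X$.
2. Set $(\bar x,\bar U)=(x_B,U^-(B))$ for the evaluated $r$-cube maximizing $U^-(B)$.
3. Halve $r$, evaluate all $r$-cubes within distance $r$ of $\bar x$, and go to Step 2.
4. As soon as $T$ queries have been used, return the current pair $(\bar x,\bar U)$.

**Theorem 2.** *Let $\nu>3$, with arbitrary $d_1,d_2$. For almost every game in $E_M$, on the good event GP-Zoom returns an $\epsilon$-solution with $\epsilon=O(T^{-1/\alpha(\nu)}\log T)$.*

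Evaluating all cubes of a single side gives two further bounds.

**Corollary 1.** *In every dimension, $T^*(\epsilon,\delta)\le\epsilon^{-2\nu-D-o(1)}$ for every $\nu>1$. For the squared exponential kernel, $T^*(\epsilon,\delta)\le\epsilon^{-2-o(1)}$.*

## 6 The Optimal Number of Queries

The following lower bound holds under the GP prior itself.

**Theorem 3.** *For every $\nu,d_1,d_2$, there is $\delta_0>0$, depending on the prior, such that for $\delta<\delta_0$ and small $\epsilon$,*

$$
T^*(\epsilon,\delta)\ge\lambda\,\epsilon^{-\alpha(\nu)}\big/\log^C(1/\epsilon).
$$

*For $\nu>2$, this holds even if the algorithm only has to return $\bar x$ with $W(\bar x)\ge U^*-\epsilon$. The bound on $T^*$ also holds for the squared exponential kernel, with exponent $2$.*

We can now state the main result.

**Theorem 4.** *Let $0<\delta<\delta_0$. If $d_1=d_2=1$ or $\nu\notin(2,3]$, then*

$$
\lim_{\epsilon\to0}\frac{\log T^*(\epsilon,\delta)}{\log(1/\epsilon)}=\alpha(\nu).
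$$

*For the squared exponential kernel, the limit is $2$ in every dimension. In the remaining Matérn cases, the lower and upper limits lie in $[\alpha(\nu),\,2\nu+D]$.*

*Proof.* Fix $\gamma>0$ and run the appropriate algorithm with budget $\epsilon^{-\alpha(\nu)-\gamma}$. By Theorems 1 and 2, the probability that the good event holds but no $\epsilon$-solution is returned tends to zero. The good event fails with probability at most $\delta/2$. Theorem 3 and Corollary 1 give the other claims. ∎

## 7 Discussion and Future Works

A GP prior makes exact general-sum commitment learnable, and the cost depends on smoothness in a non-monotone way. The exponents are the same for every correlation $\varrho\in(-1,1)$, so they apply to priors arbitrarily close to the zero-sum model $\varrho=-1$.

Our bounds are asymptotic and count only queries. Their constants and lower-order factors depend on the dimension. Two questions remain open. The first is whether $\alpha(\nu)$ is attained for $2<\nu\le3$ when $D\ge3$. The second is whether, for $\nu\le2$, finding a good commitment is as hard as finding it together with its value. Mixed commitments and longer chains of players are natural further directions.

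## A Omitted Proofs for the Fixed-Confidence Setting

We repeatedly use the following *locality property*. Let $h=(h_1,h_2)$ with $h_2\ge0$. A best-response profile of $\omega+h$ outside the support of $h$ is also a best-response profile of $\omega$. Thus, if $U^*(\omega+h)>U^*(\omega)$, all optimal profiles of $\omega+h$ lie in the support of $h$.

**Lemma 1.** *Almost surely, $\pi^*$ is unique, and there is $\kappa>0$ with $u(\pi)\le U^*-\kappa|\pi-\pi^*|^2$ for all $\pi\in\Gamma$.*

*Proof.* The function $V(b)=\max_\Gamma(u+\langle b,\cdot\rangle)$ is convex and Lipschitz. By Alexandrov's theorem [18, Ch. 13], at almost every $b$ it has a second-order expansion, and its gradient is differentiable there with symmetric derivative. By Fubini's theorem and (G2), this holds almost surely at $b=0$.

Thus $\pi^*=\nabla V(0)$ is unique, and $V(b)\le U^*+\langle b,\pi^*\rangle+A|b|_2^2$ for some $A>0$ and all $b$. For $\pi\in\Gamma$, take $b=(\pi-\pi^*)/(2A)$ in $u(\pi)\le V(b)-\langle b,\pi\rangle$. ∎

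For $\nu\le2$, let $N_r$ count the $r$-cubes of $\Pi$ that contain a contender. For $\nu>2$ and $d_2=1$, fix $\kappa>0$ and count only contenders at which $v_{yy}\le-\kappa$ or $|v_y|\ge\kappa$. Put $K=2^{\lceil L^{1/4}\rceil}$.

**Lemma 2.** *For small $r$, $\mathbb E[N_r\mathbf 1_{E_{M+1}}]\le K^C$.*

*Proof.* Let $\omega\in E_{M+1}$, and let the $r$-cube $Q$ contain a counted contender $\pi=(x,y)$. Write $\varphi=\varphi_{Q,Kr}$. Below we choose

$$
q(y')=a_0+\langle a,y'-y_Q\rangle,\qquad a_0\ge10Kr|a|_1,
$$

with $(a_0,a)$ in a fixed set of size at most $K^C$. On the support of $\varphi$, we have $0.8a_0\le q\le1.2a_0$. Our choice will ensure that $\varphi q$ has norm at most $CLK^{-c}$, and that every best response $y'$ to $x$ under $v+\varphi q$ satisfies

$$
\varphi(x,y')>0,\qquad u(x,y')\ge u(\pi)-CK^\nu\eta.\tag{4}
$$

Given this, set $h=(C_1K^\nu\eta\,\varphi_{Q,K^2r},\ \varphi q)$ with $C_1$ large. Its first component has norm at most $CLK^{-\nu}$, so $h$ is cheap. By (4), $U^*(\omega+h)>U^*(\omega)$. By locality, $\omega+h$ belongs to the event $Z_Q$ that all optimal profiles lie within distance $2K^2r$ of $\pi_Q$.

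Each game belongs to at most $CK^{2D}$ of the events $Z_Q$. Applying (1) to $Z_Q-h$ and summing over $Q$ and $(a_0,a)$ proves the lemma. It remains to choose $q$.

*Case $\nu\le1$.* Take $a=0$ and $a_0=5\eta$. Since $\operatorname{gap}(\pi)\le4\eta$, every new best response has $\varphi(x,y')>0$. Then (G1) gives (4). The norm is at most $CLK^{-\nu}$.

*Case $\nu>2$, $d_2=1$.* Take $a=\pm5\tau$ with the sign of $u_y(\pi)$, and $a_0=50K\eta$. The norm is at most $CLK^{1-\nu}$, and again $\varphi(x,y')>0$. Optimality and (2) give $a(y'-y)\ge-4\tau|y'-y|$. Hence $u_y(\pi)(y'-y)\ge0$.

Suppose $y'>y$; the other case is symmetric. Then $v_y(x,y)\le4\tau$ by (2), and $v_y(x,y')\ge-C\tau$ because $\varphi q$ is $C\tau$-Lipschitz. For small $r$, either $|v_y|\ge\kappa/2$ or $v_{yy}\le-\kappa/2$ throughout $\{x\}\times[y,y']$. The first alternative contradicts these two bounds. The second gives $y'-y\le C\tau$. The leader therefore loses at most $C\tau^2\le\eta$.

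*Case $1<\nu\le2$.* Let $p=\nabla_yu(\pi)$. Reflecting coordinates, we may assume $p\ge0$. Put

$$
I=\{i:y_i>1-r\},\qquad F=\{i\notin I:y_i>0\}.
$$

Let $e=p_F/|p_F|_2$, extended by zero, with $e=0$ if $p_F=0$. Define $\tilde y_i=1$ for $i\in I$, and $\tilde y_i=y_i+re_i$ otherwise. By (2), $\partial_{y_i}v(\pi)\ge-4\tau$ whenever $y_i>0$. Taylor's formula then gives $\operatorname{gap}(x,\tilde y)\le C_2\eta$.

Round $e$ to a vector $\tilde e$ supported on $F$, on a grid of mesh $c/K$, with $|\tilde e-e|_1\le1/(8K)$. For a large constant $C_3$, set

$$
t=C_3K^{1-1/\nu}\tau,\qquad a=t\mathbf 1_I+2C_2\tau\tilde e,\qquad a_0=20d_2tKr.
$$

The norm of $\varphi q$ is at most $Ct(Kr)^{1-\nu}\le CLK^{-(\nu-1)^2/\nu}$.

Comparing a new best response $y'$ with $\tilde y$ gives

$$
\varphi(x,y')q(y')\ge q(\tilde y)+\operatorname{gap}(x,y')-C_2\eta,
$$

where gaps refer to the original $v$. Since $a_0/\eta\to\infty$, we have $\varphi(x,y')\ge1/2$. In particular, $|y'-\tilde y|\le3Kr$. Using $\varphi\le1$, we also obtain

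$$
\operatorname{gap}(x,y')+t\sum_{i\in I}(1-y_i')\le C_2\eta+2C_2\tau\langle\tilde e,y'-\tilde y\rangle\le C_4K\eta,\tag{5}
$$

where $C_4$ does not depend on $C_3$.

The left side is nonnegative, so $\langle\tilde e,y'-\tilde y\rangle\ge-r/2$. If $e\ne0$, it follows that $\langle e,y'-y\rangle\ge r-r/2-3r/8>0$.

Next let $i\in I$. By (5), $1-y_i'=o(Kr)$, so $\partial_{y_i}\varphi(x,y')=0$. If $y_i'<1$, optimality gives $\partial_{y_i}v(x,y')\le-t/2$. Decreasing $y_i'$ by $K^{1/\nu}r$ then increases $v$ by at least $(C_3/2-C)K\eta$. For large $C_3$, this contradicts the bound on the gap in (5). Hence $y_i'=1\ge y_i$.

All coordinates outside $I\cup F$ have $y_i=0\le y_i'$. Therefore $\langle p,y'-y\rangle\ge0$, and Taylor's formula gives (4). ∎

Let $R=R(r)$. An $R$-cube $Q$ is *stable* if some $x$ satisfies $\{x\}\times\Gamma_r(x)\subset\operatorname{supp}\varphi_{Q,R}$.

**Lemma 3.** *For almost every game in $E_M$ and all small $r$:*

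*(a) if $\nu\le2$, every $R$-cube containing a contender is stable;*

*(b) for every $\nu$, every $R$-cube containing $\pi^*$ is stable.*

*Proof.* (a) Let $A_Q\subset E_M$ be the event that $Q$ contains a contender but is not stable. Put $h_Q=(0,9\eta\varphi_{Q,R})$ and $J=\lceil\exp(L^{1/3})\rceil$. All shifts $jh_Q$ with $1\le j\le J$ are cheap.

Let $\omega\in A_Q$ have a contender $\pi=(x,y)\in Q$. In $\omega+jh_Q$, every response to $x$ outside the support is worse than $y$ by at least $5\eta$. Thus $Q$ becomes stable, and $\omega+jh_Q\notin A_Q$. Consequently, for fixed $Q$, the sets $A_Q+jh_Q$ are pairwise disjoint.

The support also contains a contender of the shifted game. If $U^*$ has increased, this follows from locality. Otherwise $\pi$ is still a contender, because the bump is maximal at $\pi$.

Hence a game $\omega'$ lies in $A_Q+jh_Q$ for at most $CN_r(\omega')$ pairs $(Q,j)$, and only if $\omega'\in E_{M+1}$. By (1) and Lemma 2,

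$$
J\sum_Q\mathbb P(A_Q)\le CK^C.
$$

The ratio $K^C/J$ is summable over dyadic $r$, so the Borel–Cantelli lemma applies.

(b) Repeat the argument with optimal profiles in place of contenders. After a shift, $\pi^*$ remains in $\Gamma$, so by locality the support contains an optimal profile. By Lemma 1, almost every game then lies in at most $C$ shifted sets. ∎

**Lemma 4.** *Let $\nu\le2$. For almost every game in $E_M$, all small $r$, and every $r$-cube $B$, the set $Y_B$ meets at most $e^{\sqrt L}$ $r$-cubes.*

*Proof.* Fix $x$ and a dyadic $\rho\in[r,1]$, and put $g=2L^{-4}\rho^\nu$. Partition the $\rho$-cubes of $\mathcal Y$ into $4^{d_2}$ classes by their indices modulo $4$. In one class, let $N$ count the cubes containing a point $y$ with $\operatorname{gap}(x,y)\le g$. Put $n=\lceil C_5L\rceil$.

For a set $\mathcal S$ of $n$ cubes in the class, let $A_{\mathcal S}$ be the event that all of them are counted. For each cube of $\mathcal S$, add to $v$ a bump of height $2g$ and scale $\rho$, centered at $x$ and the center of that cube. The total shift has norm at most $CnL^{-4}$, so it is cheap at scale $r$.

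After the shift, $\mathcal S$ is exactly the set of $n$ cubes in the class with the largest maxima of $v(x,\cdot)$. The shifted events are therefore disjoint. By (1),

$$
\mathbb E\binom Nn\le2+r^{-d_2n}e^{-L^4/8}\le3,\qquad\text{so}\qquad\mathbb P(N\ge2n)\le3\cdot2^{-n}.
$$

Take $C_5$ large and use a union bound over classes, scales $\rho$, and an $r^3$-net of $\mathcal X$. By Borel–Cantelli and (G1), for small $r$ every set $\{y:\operatorname{gap}(x,y)\le L^{-4}\rho^\nu\}$ meets at most $CL$ $\rho$-cubes. Applying this at a scale comparable to $L^{6/\nu}\rho$ gives, for all $x$ and dyadic $\rho\in[r,1]$,

$$
\{y:\operatorname{gap}(x,y)\le L^2\rho^\nu\}\ \text{ meets at most }L^C\ \rho\text{-cubes}.\tag{6}
$$

If that scale exceeds $1$, then (6) is trivial.

For $\nu\le1$, all points of $Y_B$ have gap at most $C\eta$ at any fixed $x\in B$. So (6) with $\rho=r$ suffices.

For $1<\nu\le2$, let a $\rho$-cube $S$ contain $y\in\Gamma_r(x)$ with $x\in B$. If $S$ also contains $y'\in\Gamma_r(x')$ with $x'\in B$, the modulus of continuity of $\nabla_xv$ gives

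$$
\operatorname{gap}(x,y')\le4\eta+v(x',y)-v(x',y')+CLr\rho^{\nu-1}\le CLr\rho^{\nu-1}.
$$

By (6), $Y_B\cap S$ is covered by $L^C$ cubes of side $\rho'$, the largest dyadic number not exceeding $(r\rho^{\nu-1})^{1/\nu}$. We have $1\le\rho'/r\le\sqrt{\rho/r}$. Starting from $\rho=1$, we reach side $r$ after $O(\log L)$ iterations, with $L^{C\log L}$ cubes. ∎

The next statement is a standard form of Bulinskaya's lemma [2].

**Lemma 5.** *Let $f_0,\dots,f_n$ be jointly Gaussian fields on an $n$-dimensional manifold, with continuous and pointwise nonsingular covariance matrix. Suppose $f_1,\dots,f_n$ are almost surely locally Hölder of every exponent below $1$, and $f_0$ is locally Hölder of some exponent $\beta>0$. Then almost surely they have no common zero.*

*Proof.* Restrict to a compact chart and to bounded Hölder constants. Cover the chart by $O(t^{-n})$ balls of radius $t$. A zero in a ball forces the vector at its center into a box of volume $O(t^{n(1-\gamma)+\beta})$. Take $n\gamma<\beta$ and let $t\to0$. ∎

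**Lemma 6.** *Let $\nu>2$ and $d_1=d_2=1$. Almost surely, $x^*$ has at most two best responses, and each satisfies $v_y\ne0$ or $v_{yy}<0$. If there are two, then $x^*$ is interior and $v_x$ differs at the two profiles.*

*Proof.* Suppose an interior $x$ has two best responses. The tie and the conditions $v_y=0$ at interior responses give as many $C^1$ equations as unknowns. By (G4) and Lemma 5, almost surely there is no third response, $v_{yy}\ne0$ at both responses, and the two values of $v_x$ differ. Ties at $x\in\{0,1\}$ are excluded in the same way.

Lemma 5 also excludes $v_y=v_{yy}=0$ with $y\in\{0,1\}$, and $v_y=v_{yy}=u_y=0$ anywhere.

It remains to exclude a unique interior best response $y^*$ with $v_y=v_{yy}=0$ and $\sigma=\operatorname{sign}u_y(\pi^*)\ne0$. For $t>0$, let $y_t$ be a best response to $x^*$ under $v+\sigma ty$. As $t\downarrow0$, we have $y_t\to y^*$, $\sigma(y_t-y^*)\ge0$, and $v_y(x^*,y_t)=-\sigma t$. Since $v_y(x^*,y)=o(|y-y^*|)$, it follows that $|y_t-y^*|/t\to\infty$.

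Thus $t\mapsto U^*(u,v+\sigma ty)$ has right derivative $+\infty$ at $0$. For any real function, the set of such points is Lebesgue null [19, Ch. IX]. By Fubini's theorem and (G2), the event has probability zero for each sign $\sigma$. ∎

**Proof of Theorem 1.** The leaves cover $\mathcal X$, so the selected leaf has $U^+(B)\ge U^*$. Correctness follows from (3). Moreover, the point attaining $U^+(B)$ is a contender $\pi=(x,y)$ with $u(\pi)\ge U^+(B)-2\eta$.

*Case $\nu\le2$.* By Lemma 2, Markov's inequality, and Borel–Cantelli, $O(e^{\sqrt L})$ leaves of side $r$ are selected. By Lemma 4, lists at this scale have size $O(e^{\sqrt L})$.

For small $r$, Lemma 3(a) gives $x^\circ$ such that $\{x^\circ\}\times\Gamma_r(x^\circ)$ lies within distance $3R$ of $\pi$. Step 3 evaluates a cube $B'$ containing $x^\circ$. By (3),

$$
U^+(B)-U^-(B')=O(LR^{\min(\nu,1)}).\tag{7}
$$

*Case $\nu>2$, $d_1=d_2=1$.* By Lemma 6, choose disjoint interval neighborhoods $Y_0$ of $y^*$ and $Y_1$ of the second response, if there is one. We can arrange that, for $x$ near $x^*$ and some rational $\kappa>0$, each interval has $v_{yy}\le-\kappa$ throughout or $|v_y|\ge\kappa$ throughout.

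By compactness and Lemma 1, contenders converge to $\pi^*$ as $r\to0$. Thus Lemma 2 again bounds the number of selected leaves by $O(e^{\sqrt L})$.

For $x$ near $x^*$, the maximizer $y_i(x)$ of $v(x,\cdot)$ on $Y_i$ is Lipschitz in $x$, and

$$
v(x,y_i(x))-v(x,y')\ge\tfrac\kappa2|y'-y_i(x)|^2\qquad(y'\in Y_i).
$$

For small $r$ we have $\Gamma_r(x)\subset Y_0\cup Y_1$. By (2), each of its points is within $O(\tau)$ of some $y_i(x)$. All sufficiently small evaluated cubes are near $x^*$, so lists have size $O(1)$.

If there is no second response, take $x^\circ=x$. Otherwise, let $g(x)=v(x,y_0(x))-v(x,y_1(x))$. This function is $C^1$, and $g'(x^*)\ne0$. At the contender, $g(x)\ge-4\eta$. Hence some $x^\circ=x+O(\eta)$ has $g(x^\circ)>4\eta$.

In both cases, $\Gamma_r(x^\circ)$ lies within $O(\tau)$ of $y$. By (3), the cube $B'$ containing $x^\circ$ satisfies

$$
U^+(B)-U^-(B')=O(\tau).\tag{8}
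$$

*Counting queries.* No leaf is split once the right side of (7) or (8) is at most $\epsilon$. Thus every evaluated side $r$ satisfies

$$
r^{-2\nu}=O\big(\epsilon^{-\alpha(\nu)}e^{C\sqrt{\log(1/\epsilon)}}\big).
$$

Each selected leaf causes at most $e^{C\sqrt L}$ evaluations, including ancestors. Each list entry costs $O(r^{-2\nu})$ queries. Summing over the $O(\log(1/\epsilon))$ scales proves the theorem. ∎

## B Omitted Proofs for the Fixed-Budget Setting

Call a coordinate of a strategy *free* if it lies in $(0,1)$. Let $G$ and $F$ index the free coordinates of $x^*$ and $y^*$, respectively. Write $H(\pi)=\nabla_F^2v(\pi)$. If $H(\pi^*)e=0$, then maximality along the line through $y^*$ in direction $e$ implies

$$
\partial_ev(\pi^*)=\partial_e^2v(\pi^*)=\partial_e^3v(\pi^*)=0.\tag{9}
$$

**Lemma 7.** *If $3<\nu<4$, then $H(\pi^*)$ is almost surely nonsingular.*

*Proof.* *Step 1: almost surely, $p=\nabla_yu(\pi^*)$ is orthogonal to $\ker H(\pi^*)$.*

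Fix $M$ and $\kappa>0$. Let $A\subset E_M$ be the event that the free coordinates of $y^*$ lie in $[\kappa,1-\kappa]$ and some unit kernel vector $e$ has $\langle p,e\rangle\ge\kappa$. For an $r$-cube $Q$ and $a\in r\mathbb Z^{d_2}$, let $A_{Q,a}$ be the part of $A$ where $\pi^*\in Q$ and $|p-a|\le r$. Put

$$
\rho=r^{3/2},\qquad t=\rho^{\nu-1}L^2,\qquad h=\big(0,\ t\varphi_{Q,r}\cdot(C_6r+\langle a,y-y_Q\rangle)\big),
$$

where $C_6$ makes the last factor at least $r$ on the support. The shifts $jh$ with $1\le j\le1/r$ have norm at most $CL^2r^{(\nu-3)/2}$, so they are cheap.

On $A_{Q,a}$, (9) gives $\operatorname{gap}(x^*,y^*+\rho e)\le C\rho^\nu L=o(t\rho)$. Compare a best response $y'$ to $x^*$ in $\omega+jh$ with $y^*+\rho e$. This shows that $(x^*,y')$ is in the support and that $\langle a,y'-y^*\rangle\ge\kappa\rho/2$. Hence $U^*$ increases by at least $\kappa\rho/2-Cr^2\ge\kappa\rho/4$, and all new optimal profiles lie in the support.

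A game $\omega'\in A_{Q,a}+jh$ therefore determines $Q$ up to $C$ choices. It also determines $a$ up to $C$ choices, since $u$ is unchanged. For fixed $(Q,a)$, the values $U^*(\omega'-jh)$ for admissible $j$ are $\kappa\rho/4$-separated and belong to $u(Q)$. So there are at most $Cr/\rho$ of them. By (1), $\mathbb P(A)/r\le Cr^{-1/2}+1$. Letting $r\to0$ gives $\mathbb P(A)=0$.

*Step 2: almost surely, no point $\pi_0\in\Pi$ and unit vector $e_0$ have the following property:*

$$
\text{for all small }t>0,\ \text{ some }\pi=\pi_0+te_0+o(t)\ \text{ has }\ \partial_{e_0}^3v(\pi)=O(t).\tag{10}
$$

Regard $v$ as a stationary field on $\mathbb R^D$, put $\beta=\nu-3$, and fix a small $\theta>0$. Given a point $\pi$ and a unit vector $e$, let $f=\partial_e^3v$ and $\pi_j=\pi+2^{-j}e$. Define

$$
X_j=2^{j\beta}\big(f(\pi_{j-1})-f(\pi_j)\big)\qquad(J<j\le2J).
$$

For $J\le j\le2J$, let $Y_j$ be $2^{j\beta}$ times the oscillation of $f$ on the ball of radius $\theta2^{-j}$ around $\pi_j$. If (10) holds, then for all large $J$ some $(\pi,e)$ in a fixed $2^{-3J}$-net satisfies $|X|_2\le3|Y|_2+o(\sqrt J)$.

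By scaling, a function of bounded Cameron–Martin norm supported near $\pi_{j-1}$ changes $X_j$ by one and leaves all later $X_i$ unchanged. Thus $X_j$ has conditional variance at least $c$ given the later $X_i$. The density of $X$ is at most $C^J$, so

$$
\mathbb P\big(|X|_2\le4\theta^{\beta/2}\sqrt J\big)\le(C\theta^{\beta/2})^J.
$$

Dudley's bound gives $\mathbb E|Y|_2\le C\theta^\beta\sqrt J$. The normalized increments defining $Y_j$ have variance at most $C\theta^{2\beta}$. The covariance of $f$ has second derivatives $O(s^{2\beta-2})$ at distance $s$. So increments from balls $i\ne j$ have covariance at most $C\theta^22^{-(1-\beta)|i-j|}$ in absolute value.

Therefore $|Y|_2$ is a supremum of centered Gaussians with variance at most $C\theta^{2\beta}$. Borell's inequality [1] gives

$$
\mathbb P\big(|Y|_2>\theta^{\beta/2}\sqrt J\big)\le e^{-c\theta^{-\beta}J}.
$$

The net has at most $C^J$ elements. For small $\theta$, the union bound tends to zero, which proves Step 2.

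*Step 3.* Suppose the lemma fails. Let $\pi^*(b)$ be the optimum of $(u+\langle b,\cdot\rangle,v)$. By (G2) and Fubini's theorem, some game satisfying Step 2 has a positive-measure set $S$ of vectors $b$ for which $H(\pi^*(b))$ is singular and Step 1 holds.

Shrink $S$ so that $F$ and the rank are constant, and the Hessians lie near one matrix of that rank. A spectral projection gives a $C^1$ unit vector field $e(\pi)$ with $e(\pi^*(b))\in\ker H(\pi^*(b))$ on $S$. By Step 1,

$$
\big\langle\nabla u(\pi^*(b))+b,\ e(\pi^*(b))\big\rangle=0\qquad(b\in S).
$$

By Alexandrov's theorem, there is a density point $b_0\in S$ where $\pi^*(b)$ has a symmetric derivative $Z$. Differentiating the identity gives $e_0:=e(\pi^*(b_0))=Zw$ for some $w$.

By density, $S$ contains points $b=b_0+tw+o(t)$ for all small $t$. They satisfy $\pi^*(b)=\pi^*(b_0)+te_0+o(t)$. By (9), $\partial_{e_0}^3v(\pi^*(b))=O(t)$. This contradicts Step 2. ∎

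**Lemma 8.** *Let $\nu>3$, or let $k$ be squared exponential. Almost surely, at every optimal profile:*

*(a) $x^*$ has finitely many best responses $y_0=y^*,y_1,\dots,y_n$;*

*(b) the vectors $\nabla_Gv(x^*,y_0)-\nabla_Gv(x^*,y_i)$, $1\le i\le n$, are linearly independent;*

*(c) for some $\kappa>0$ and all $y$, $\operatorname{gap}(x^*,y)\ge\kappa\min_i|y-y_i|^2$.*

*Proof.* *Optimality conditions.* Let $N$ be the complement of $F$, and reflect coordinates so that $y_N^*=0$. Let $\pi=(x,y)$ vary near $\pi^*$ in the coordinates $G,F$ only. For a small fixed $\rho$, membership in $\Gamma$ is equivalent to $\nabla_Fv(\pi)=0$ together with

$$
v(x,y')-v(\pi)\le0\qquad(|y'-y^*|\ge\rho),
$$

$$
\frac{v(x,y+\Delta)-v(\pi)-\langle\nabla_Fv(\pi),\Delta_F\rangle}{|\Delta_N|_1+|\Delta_F|_2^2}\le0\qquad(0<|\Delta|\le2\rho,\ \Delta_N\ge0).
$$

By Taylor's integral formula, the second family is precompact in $C^1$. We add its limits as $\Delta\to0$. They have the form $\langle a,\nabla_Nv\rangle+\frac12e^\top He$, with $a\ge0$ and $|a|_1+|e|_2^2=1$. Such a limit is active at $\pi^*$ only if both terms vanish. An active constraint with $\Delta\ne0$ comes from a best response $y^*+\Delta$, at which $\nabla_Fv=0$.

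We apply the Fritz John theorem [11]. Under finitely many $C^1$ equalities and a $C^1$-compact family of inequalities, it gives a nontrivial vanishing combination of gradients at a local maximum. The combination involves the objective, the equalities, and finitely many active inequalities, whose coefficients have a common sign. Collecting terms gives

$$
\nabla_{G,F}\Big[\mu_0u+\langle\xi,\nabla_yv\rangle+\operatorname{tr}(\Sigma H)+\sum_{i\ge1}\mu_i\big(v-v(\cdot,y_i)\big)\Big](\pi^*)=0.\tag{11}
$$

Here the multipliers are not all zero, the $y_i\ne y^*$ are distinct best responses, and $\mu_i\ne0$ for $i\ge1$. The matrix $\Sigma$ is symmetric. Writing $N_0=\{j\in N:\xi_j\ne0\}$, we also have

$$
\nabla_{F\cup N_0}v(\pi^*)=0,\qquad H(\pi^*)\Sigma=0,\qquad v(x^*,y_i)=v(\pi^*),\qquad\nabla_{F_i}v(x^*,y_i)=0,\tag{12}
$$

where $F_i$ indexes the free coordinates of $y_i$.

*Counting equations.* Fix the faces, the index sets, the rank of $\Sigma$, and whether $\mu_0=0$. Treat the free coordinates and the multipliers, up to scaling, as unknowns. The condition $H\Sigma=0$ has as many independent equations as the manifold of symmetric matrices of that rank has dimensions. So (11)–(12) has equally many equations and unknowns if $\mu_0\ne0$, and one excess equation if $\mu_0=0$.

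The regularity required by Lemma 5 holds for $\nu\ge4$. For $3<\nu<4$, Lemma 7 gives $\Sigma=0$, so only derivatives of order at most two occur and it holds as well.

By (G4), the equations in (12) are linearly independent Gaussian functionals. If $\mu_0\ne0$, adding (11) preserves independence because it contains $\nabla u$.

If $\mu_0=0$, each $G$-equation in (11) involves a different $x$-derivative, which occurs nowhere else. The $F$-equations contain independent third derivatives if $\Sigma\ne0$, and independent second derivatives if $\Sigma=0$ and $\xi\ne0$. If both vanish, we delete the $|F|$ unknowns $\xi$ and these $|F|$ equations. In every case, Lemma 5 excludes $\mu_0=0$.

Now $\mu_0\ne0$, and Lemma 5 excludes any further independent excess equation. A best response not appearing in (11) would supply one, which proves (a). A linear dependence in (b) would give multipliers with $\mu_0=0$, which proves (b). If $\Sigma\ne0$, choose $e$ in its range, locally as a smooth function of $\Sigma$. Then (9) supplies the excess equation $\partial_e^3v=0$. Hence $\Sigma=0$.

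Finally, if (c) fails, Taylor's formula gives a best response and a feasible unit direction $e$ with $\partial_ev=\partial_e^2v=0$ there. Let $I$ be the support of $e$. The gradient vanishes in these coordinates, and the quadratic form $\nabla_I^2v$ has a local maximum at $e$. Hence $(\nabla_I^2v)e=0$. This adds $|I|$ independent equations and only $|I|-1$ unknowns, which Lemma 5 excludes. ∎

**Proof of Theorem 2.** Let $y\in\Gamma_r(x)$, and let $y_i$ be the nearest best response to $x^*$. Lemma 8(c), (2), and the bounded mixed derivatives of $v$ give

$$
\kappa|y-y_i|^2\le v(x^*,y_i)-v(x^*,y)\le\big(4\tau+C|x-x^*|\big)|y-y_i|.
$$

Thus

$$
|y-y_i|=O(\tau+|x-x^*|).\tag{13}
$$

By Lemma 8(b), there is a vector $w$, supported on $G$, whose inner product with each vector in that statement is $1$. Put $x_r^\circ=x^*+10\eta w$. If $y$ is within $O(\tau)$ of $y_i$ with $i\ge1$, then

$$
v(x_r^\circ,y^*)-v(x_r^\circ,y)\ge(10-o(1))\eta>4\eta.
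$$

So $\Gamma_r(x_r^\circ)$ lies within $O(\tau)$ of $y^*$. By (3), if an $r$-cube containing $x_r^\circ$ is evaluated, Step 2 produces

$$
W(\bar x)\ge\bar U\ge U^*-O(\tau).\tag{14}
$$

Lemma 1 then gives $|\bar x-x^*|=O(\sqrt\tau)=o(r)$, because $\nu>3$. Hence the next round evaluates a cube containing $x_{r/2}^\circ$. For large $T$, induction gives (14) in every completed round.

The first round costs $O(\log^CT)$ queries. Each later round evaluates $O(1)$ cubes within distance $O(r)$ of $x^*$, whose parents are already evaluated. By (13), their lists have size $O(1)$, so the round costs $O(r^{-2\nu})$ queries. The last completed round therefore has $r=O(T^{-1/(2\nu)})$, and (14) proves the theorem. ∎

**Proof of Corollary 1.** Evaluating all $r$-cubes costs $O(r^{-D-2\nu})$ queries. For $\nu>1$, Lemma 3(b) and (3) show that the best lower bound is at least $U^*-O(R(r))$. This proves the first claim.

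For the squared exponential kernel, (G1) holds with any finite $\nu$. The derivation of (14) uses only Lemma 8 and (3). We obtain the exponent $(2\nu+D)/(\nu-1)$ for every $\nu>3$, and this tends to $2$. ∎

## C Omitted Proofs for the Lower Bounds

**Lemma 9.** *Let $A$ be a fixed event of positive probability. For each small $r$, suppose $A$ is covered by at most $r^{-D}$ events $A_Q$, with cheap shifts $h_Q$, such that:*

1. *each $h_Q$ changes only one utility, by at most $\zeta$ in absolute value;*
2. *each game lies in at most $C$ of the sets $A_Q$ and at most $C$ of the sets $A_Q+h_Q$;*
3. *no output is correct for both $\omega\in A_Q$ and $\omega+h_Q$.*

*Then every algorithm using $T\le\lambda/\zeta^2$ queries fails with probability at least $c\,\mathbb P(A)-o(1)$.*

*Proof.* The Kullback–Leibler divergence between the transcripts under $\omega$ and $\omega+h_Q$ is at most $T\zeta^2/(2\lambda)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus one of the two games belongs to the set $Z$ of games on which the failure probability is at least $1/4$. By (1),

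$$
\mathbb P(A)\le\sum_Q\Big[\mathbb P(A_Q\cap Z)+2\,\mathbb P\big((A_Q+h_Q)\cap Z\big)\Big]+o(1)\le3C\,\mathbb P(Z)+o(1).
$$

The overall failure probability is at least $\mathbb P(Z)/4$. ∎

**Proof of Theorem 3.** For $\nu\le1$ and for the squared exponential kernel, let $A$ be the whole space and use the single shift $h=(C\epsilon\,k(\cdot,0),0)$. For large $C$, it raises $U^*$ by more than $\epsilon$, so no $\bar U$ is correct for both games. Lemma 9 applies with $r$ comparable to $\epsilon$ and $\zeta=O(\epsilon)$.

In the other two cases, put $t=r^{\nu-1}L^{-3}$ and $A_Q=A\cap\{\pi^*\in Q\}$ for $r$-cubes $Q$. We use the fact that, for $j<\nu$, every $C^j$-neighborhood of a smooth game has positive probability [5]. Subscripts on $x$ and $y$ now denote coordinates.

*Case $1<\nu\le2$.* Let $A$ consist of the games in $E_M$ whose first derivatives are within $1/10$ of those of

$$
u_0=y_1,\qquad v_0=-(y_1-\tfrac12)^2-\sum_{i\ge2}y_i.
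$$

For large $M$, this event has positive probability. Every best response has $y_1\in[0.45,0.55]$ and $y_i=0$ for $i\ge2$. Take

$$
h_Q=\big(0,\ t\varphi_{Q,r}\cdot(10r+y_1-y_{Q,1})\big).
$$

This shift is cheap and tends to zero in $C^1$, so new best responses still have $y_i=0$ for $i\ge2$.

Put $\rho=rL^{-5/(\nu-1)}$. Since $\partial_{y_1}v(\pi^*)=0$, increasing $y_1^*$ by $\rho$ produces a gap of at most $C\rho^\nu L=o(t\rho)$. Comparing with this point shows that every new best response $y'$ to $x^*$ lies in the support and has $y_1'\ge y_1^*+\rho/2$.

Thus $U^*$ increases by more than $\rho/3$. By locality, the new optimal profiles lie in the support, which bounds the overlap. Choose the smallest dyadic $r$ with $\rho\ge3\epsilon$. Lemma 9, with $\zeta=12tr$, gives the bound $\lambda\epsilon^{-2\nu}/\log^C(1/\epsilon)$.

*Case $\nu>2$.* For a small constant $\theta$, let $A$ be the $C^2$-ball of radius $\theta$ around

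$$
u_0=x_1-2y_1-\sum_{i\ge2}x_i,\qquad v_0=(x_1-\tfrac12)y_1-\tfrac12y_1^2-\sum_{i\ge2}y_i.
$$

Consider any game within $2\theta$ of this pair, and put $g(x)=\partial_{y_1}v(x,0)$. The best response is unique and has $y_i=0$ for $i\ge2$. Its first coordinate is zero where $g\le0$, and has gradient $(1,0,\dots,0)+O(\theta)$ where $g>0$.

Consequently, $W$ is Lipschitz and decreases in each $x_i$ with $i\ge2$. Its derivative in $x_1$ is $1+O(\theta)$ where $g<0$ and $-1+O(\theta)$ where $g>0$. So $y^*=0$, $x^*$ is the zero of $g$ on the first coordinate axis, and

$$
W(x)\le U^*-\tfrac12|x_1-x_1^*|.\tag{15}
$$

For cubes with $A_Q\ne\emptyset$, take $h_Q=(0,t\varphi_{Q,r}\,y_1)$. We have $|y_1|\le3r$ on the support, so this shift is cheap and has $C^2$-norm $O(t/r)=o(1)$. It replaces $g$ by $g+t$ within distance $r/2$ of $x^*$. Hence it moves $x_1^*$ by an amount between $t/2$ and $2t$. The new optimum stays in the support, which bounds the overlap.

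By (15), if $t\ge9\epsilon$, no commitment is $\epsilon$-optimal in both games. Choose the smallest dyadic $r$ with $t\ge9\epsilon$. Lemma 9, with $\zeta=3tr$, gives the bound $\lambda\epsilon^{-2\nu/(\nu-1)}/\log^C(1/\epsilon)$, even when no value has to be reported. ∎
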